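# NEWTON SEQUENCES THAT JUMP BETWEEN ISOLATED ROOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the residual norms of a bounded Newton sequence for $F:\mathbf R^n\to\mathbf R^n$ decrease monotonically to zero. By a theorem of Eisenstat and Walker, the sequence converges if $F'$ is invertible at one of its limit points. Sharp limits are found here on how far invertibility can be weakened, in terms of degree and of multiplicity. If $F$ is quadratic, it suffices that one limit point be an isolated root, but there is a cubic system with just three roots for which convergence fails on an open set of starting points. If $F$ is polynomial or entire, then, for almost every starting point, a sequence of this kind whose limit points are collinear double roots must converge. Planar polynomial examples show that exceptional starting points exist, and that they can fill an open set if one of two roots is triple or if three double roots are not collinear. In the last case the residual norms even converge $q$-quadratically. Thus the largest total multiplicity of the limit points that guarantees convergence is three for every starting point and four for almost every starting point.

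**Key words.** Newton's method, inexact Newton methods, global convergence, singular roots, capture theorems, counterexamples

**AMS subject classifications.** 65H10, 37F10

## 1. Introduction.

We are concerned with solving

$$F(x)=0 \tag{1.1}$$

for a continuously differentiable map $F:\mathbf R^n\to\mathbf R^n$. Newton's method iterates the map

$$N(x)\equiv x-F'(x)^{-1}F(x).$$

Inexact Newton methods [6] allow an error in the linear equation for the step, and globalized methods insist that each step reduce $\|F\|$. A successful run of such a method satisfies, for some constant $\eta$,

$$F(x_k)\to0,\qquad \|F(x_k)+F'(x_k)(x_{k+1}-x_k)\|\le\eta\|F(x_k)\|. \tag{1.2}$$

Every limit point is then a root, but it remains to show that the iterates settle on one of them. Eisenstat and Walker base this part of their global analysis on a capture theorem.

THEOREM 1.1 ([8, Theorem 3.3]). *Let (1.2) hold and let $\|F(x_k)\|$ be nonincreasing. If $F'$ is invertible at some limit point of $\{x_k\}$, then $\{x_k\}$ converges to that point.*

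They give two examples of sequences with several limit points. One alternates between two roots but violates the inequality in (1.2). In the other, the roots form a line and $F'$ is singular everywhere, so the steps are partly arbitrary. This leaves open whether Theorem 1.1 holds at every *isolated* root, at least for exact Newton steps and polynomial $F$, or at least for almost every $x_0$.

There are reasons to expect that it does. An isolated limit point attracts the whole sequence if the steps taken near it tend to zero (Moré and Sorensen [13, Lemma 4.10]). Bounded sequences satisfying strong descent conditions for an analytic function converge (Absil, Mahony, and Andrews [1]). Moreover, Newton's method converges to a double root from a cone about the null space (Reddien [14], Decker and Kelley [5]), and indeed from a starlike domain of density one at the root (Griewank [10]). See Fischer, Izmailov, and Solodov [9] for the acceptance of full steps by a line search in this setting, and Griewank and Osborne [11] for erratic local behavior at more degenerate roots. This local theory does not follow iterates that leave the neighborhood of a root and later return.

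Our aim is to find where capture ends. Call a Newton sequence *descending* if it is defined for all $k$, it is bounded, and $\|F(x_k)\|$ is eventually nonincreasing with limit zero. In §2, we observe that isolation can replace invertibility when $F$ is quadratic. In §3, we prove the main theorem: if $F$ is entire, then only a null set of starting points can give nonconvergent descending sequences whose limit points are collinear double roots. In §4, we show that "quadratic" cannot be replaced by "cubic," that the null set need not be empty, and that neither "double" nor "collinear" can be dropped. The results are collected in §5.

All counterexamples in §4 take full Newton steps and satisfy, in the Euclidean norm,

$$\|F(x_{k+1})\|\le\tfrac23\|F(x_k)\|,\qquad k\ge0. \tag{1.3}$$

They are therefore also the sequences produced by the backtracking method ENB of [8] with $t\le\frac13$, and by the trust region method TR of [8] with thresholds at most $\frac13$ and a large enough initial radius.

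We know of no earlier example of a descending sequence with several isolated roots as limit points. The Gauss–Newton iterates of Mascarenhas [12] approach the vertices of a polygon, but these are not solutions. The nonconvergent Newton flow of Bolte and Pauwels [3] accumulates on a continuum of minimizers. The work closest to §3 is that of Yamagishi [15], who found a Cantor family of superstable curves for Newton's method near a single, suitably nondegenerate multiple root in two complex variables. Our use of nested domains carrying proper holomorphic maps of controlled degree is borrowed from complex dynamics; see Branner and Hubbard [4] and Dinh, Dujardin, and Sibony [7].

**Preliminaries.** The norm $\|\cdot\|$ is arbitrary except in §4, where it is Euclidean. We write $|\cdot|$ for the maximum norm on $\mathbf C^n$. "Null" and "almost every" refer to Lebesgue measure. We call $F$ *entire* if it extends holomorphically to $\mathbf C^n$, as every polynomial map does.

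The *multiplicity* of a root $p$ of an analytic map is the dimension of the ring of power series at $p$ modulo the components of $F$. It is one exactly when $F'(p)$ is invertible, and it always exceeds the nullity of $F'(p)$. When the nullity is one, it is the order of vanishing of the scalar equation left after eliminating $n-1$ unknowns. In particular, $p$ is a *double root* exactly when

$$\ker F'(p)=\operatorname{span}\{e\},\qquad F''(p)[e,e]\notin\operatorname{range}F'(p)$$

for some $e\neq0$.

Newton's method is unaffected by affine changes of the unknowns and by multiplying $F$ by an invertible matrix. Besides standard facts of analysis, we need one classical result.

LEMMA 1.2 (Pólya; see [2]). *If $P$ is a monic complex polynomial of degree $\nu\ge1$ and $\varrho>0$, then the orthogonal projection of $\{w:|P(w)|\le2\varrho^\nu\}$ onto any line has length at most $4\varrho$.*

Consequently, every connected subset of this set has diameter at most $4\varrho$.

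## 2. Convergence from every starting point.

The results of this section are elementary. They show how a sequence can leave an isolated root.

LEMMA 2.1. *Let (1.2) hold, let the isolated root $p$ be a limit point of $\{x_k\}$, and suppose that $x_k\not\to p$. Let $B$ be a closed ball about $p$ containing no other root. Then there is a subsequence along which $x_k\to p$ and $x_{k+1}\notin B$. If $\{x_k\}$ is bounded, it has a limit point $q\ne p$ with $F'(p)(q-p)=0$.*

*Proof.* All limit points are roots, so the iterates lying in $B$ tend to $p$. Infinitely many iterates lie in $B$ and infinitely many do not, which gives the subsequence. In the bounded case, pass to a further subsequence with $x_{k+1}\to q$ and take limits in (1.2). □

THEOREM 2.2 (capture for quadratic systems). *Let $F$ be polynomial of degree at most two, and let (1.2) hold. If an isolated root $p$ is a limit point of $\{x_k\}$, then $x_k\to p$.*

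*Proof.* Put $s_k\equiv x_{k+1}-x_k$ and $r_k\equiv F(x_k)+F'(x_k)s_k$. Since $F$ is quadratic,

$$F(x_k+\tau s_k)=(1-\tau)F(x_k)+(\tau-\tau^2)r_k+\tau^2F(x_{k+1}),$$

which tends to zero uniformly for $0\le\tau\le1$. If $x_k\not\to p$, then by Lemma 2.1 infinitely many segments $[x_k,x_{k+1}]$ meet $\partial B$. But $\|F\|$ has a positive minimum on $\partial B$. □

*Remark.* Any polynomial system can be made quadratic by introducing one unknown and one equation for each product, and isolated roots remain isolated. The failures exhibited in §4 thus depend on how the equations are written.

## 3. Convergence from almost every starting point.

In this section $F$ is entire. Until Theorem 3.5, we fix a set $Z$ of $m\ge2$ double roots that lie on a line and whose null spaces are all parallel to that line. We take the line to be the last coordinate axis. For $x$ near $p\in Z$, we write

$$x-p=(u,v)\in\mathbf C^{n-1}\times\mathbf C.$$

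The argument rests on a balance. A step that stays near the same root acts on $v$ like a map of degree two, so it may contract an interval of starting points very strongly. Along a nonconvergent sequence, however, each such step also squares the distance to the root. We show that the second effect compensates for the first.

LEMMA 3.1. *There is a $C\ge1$ such that the following holds for all sufficiently small $\delta>0$ and each $p\in Z$. On $\{x\in\mathbf C^n:|x-p|\le\delta\}$ there are holomorphic functions $b,w,\alpha,\beta$ such that $F'(x)$ is invertible exactly when $\beta(x)\neq0$, and then*

$$N(x)-p=(b+\sigma w,\ v+\sigma),\qquad \sigma\equiv-\alpha/\beta. \tag{3.1}$$

*They satisfy*

$$|b|\le C|x-p|^2,\qquad |w|\le C|x-p|. \tag{3.2}$$

*On the cone $\mathcal C_p\equiv\{x:0<|x-p|\le\delta,\ C|u|\le|v|\}$, they also satisfy*

$$|\alpha-v^2|\le|v|^2/10,\qquad|\beta-2v|\le|v|/10. \tag{3.3}$$

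*Proof.* Put $\rho\equiv|x-p|$. The matrix with columns $F'(p)e_1,\dots,F'(p)e_{n-1},\frac12F''(p)[e_n,e_n]$ is invertible. After multiplying by its inverse, we have $F=(u+g,f)$ with $g=O(\rho^2)$, $g'=O(\rho)$, and

$$f=v^2+O(|u|\rho+\rho^3),\qquad f_v=2v+O(|u|+\rho^2),\qquad f_u=O(\rho).$$

With $H\equiv(I+g_u)^{-1}=I+O(\rho)$, block elimination in the Newton equation gives (3.1), where

$$b=u-H(u+g),\qquad w=-Hg_v,\qquad\alpha=f+f_u(b-u),\qquad\beta=f_v+f_uw.$$

Here $\beta$ is the Schur complement of $I+g_u$ in $F'$. We have $b=O(\rho^2)$, $w=O(\rho)$, $\alpha=v^2+O(|u|\rho+\rho^3)$, and $\beta=2v+O(|u|+\rho^2)$. Now take $C$ large and then $\delta$ small. □

Fix such a $\delta$ for which $6C^2\delta\le1$ and the points of $Z$ are at least $3\delta$ apart. By (3.3), on $\mathcal C_p$ we have

$$|v\beta-\alpha-v^2|\le\tfrac15|v|^2,\qquad|\sigma|\le|v|,\qquad\tfrac13|v|\le|v+\sigma|\le\tfrac23|v|. \tag{3.4}$$

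Given an *itinerary* $p_0,p_1,\ldots$ in $Z$, call step $j$ a *stay* if $p_{j+1}=p_j$ and a *jump* otherwise. Put $d_0\equiv1$, and put $d_{j+1}\equiv2d_j$ at a stay and $d_{j+1}\equiv d_j$ at a jump. For $0<\epsilon<\delta$, let $S_\epsilon$ be the set of $x_0\in\mathbf R^n$ whose Newton sequence is defined and satisfies, for some itinerary,

$$|x_j-p_j|<\epsilon_j\equiv\epsilon^{d_j},\qquad j\ge0. \tag{3.5}$$

The itinerary is determined by $x_0$, and $S_\epsilon$ is a countable intersection of open sets.

LEMMA 3.2. *If a descending Newton sequence has $Z$ as its set of limit points, then for each $\epsilon\in(0,\delta)$ some iterate lies in $S_\epsilon$.*

*Proof.* If $x\in\mathcal C_p$, then (3.2) and (3.4) give

$$C|b+\sigma w|\le2C^2|v|^2\le|v|/3\le|v+\sigma|\le2|v|/3.$$

Thus $N$ maps $\mathcal C_p$ into itself, and a sequence that enters $\mathcal C_p$ converges to $p$. Our sequence therefore avoids all the cones.

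Consider only large $k$. Let $p_k$ be the point of $Z$ nearest to $x_k$, write $x_k-p_k=(u_k,v_k)$, and put $\rho_k\equiv|x_k-p_k|$. Since $x_k\notin\mathcal C_{p_k}$, we have $\rho_k\le C|u_k|$. Also $F(x_k)=F'(p_k)(u_k,0)+O(\rho_k^2)$. Hence $\|F(x_k)\|/\rho_k$ is bounded above and away from zero.

At a stay, $|\sigma|\le\rho_k+\rho_{k+1}$, so

$$\rho_{k+1}\le C|u_{k+1}|\le C^2\rho_k(2\rho_k+\rho_{k+1}),$$

and therefore $\rho_{k+1}\le4C^2\rho_k^2$. It follows that, for a large enough constant $A$, the numbers $\phi_k\equiv A\|F(x_k)\|$ satisfy $\rho_k\le\phi_k$ and $\phi_{k+1}\le\phi_k$, with $\phi_{k+1}\le\phi_k^2$ at stays. Once $\phi_k<\epsilon$, induction gives $x_k\in S_\epsilon$. □

The next lemma measures what a large degree can cost. We write $D(R)\equiv\{\zeta\in\mathbf C:|\zeta|<R\}$.

LEMMA 3.3. *Let $U\subset\mathbf C$ be a domain and $v:U\to D(R)$ a proper holomorphic map of degree at most $d$. Let $W\subset U$ be connected, with $|v|\le r<R$ on $W$. Then every bounded holomorphic $f:U\to\mathbf C$ satisfies*

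$$\operatorname{diam}f(W)\le8(r/R)^{1/d}\operatorname{diam}f(U).$$

*Proof.* We may assume that $\operatorname{diam}f(U)=1$ and $|f|\le1$. Let $\nu\le d$ be the degree, and set

$$P(\zeta,w)\equiv\prod_{v(z)=\zeta}(w-f(z)),$$

counting preimages with multiplicity. This is monic of degree $\nu$ in $w$, holomorphic in $\zeta\in D(R)$, and bounded by $2^\nu$ for $|w|\le1$. For such $w$, the Schwarz lemma gives

$$|P(\zeta,w)-P(0,w)|\le2^{\nu+1}|\zeta|/R.$$

Since $P(v(z),f(z))=0$, we obtain $|P(0,f(z))|\le2^{\nu+1}r/R$ on $W$. Apply Lemma 1.2 to the connected set $f(W)$, with $\varrho=2(r/R)^{1/\nu}\le2(r/R)^{1/d}$. □

LEMMA 3.4. *For all sufficiently small $\epsilon$, the set $S_\epsilon$ is null.*

*Proof.* Set

$$\Delta\equiv\operatorname{diam}Z,\qquad K\equiv10C^3(1+\Delta),\qquad\kappa\equiv8CK\epsilon^{1/4},\qquad R_j\equiv\epsilon_j^{3/4}.$$

Take $\epsilon\le1/9$ so small that

$$\epsilon^{3/4}\le\delta,\qquad2K\kappa\le1,\qquad(m+1)\kappa<1.$$

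Then $CK\epsilon_j<R_j\le\delta$ for all $j$. Because $\epsilon_j=\epsilon^{d_j}$, we also have, for every itinerary,

$$8\,(CK\epsilon_j/R_j)^{1/d_j}\le\kappa. \tag{3.6}$$

Fix $p_0\in Z$ and a real $u_0$ with $|u_0|<\epsilon$. By Fubini's theorem, it suffices to show that

$$T\equiv\{z\in(-\epsilon,\epsilon):p_0+(u_0,z)\in S_\epsilon\}$$

has length zero.

A *piece of generation $j$* consists of a word $p_0,\dots,p_j$, a domain $U\subset\mathbf C$, and a holomorphic map $(u_j,v_j):U\to\mathbf C^n$ such that

- (a) $v_j:U\to D(R_j)$ is proper, of some degree $\nu\le d_j$;
- (b) $\operatorname{diam}U\le2\kappa^j$;
- (c) $|u_j|\le K\epsilon_j$ on $U$.

A point $z\in T$ *belongs* to the piece if $z\in U$, its itinerary begins with the given word, and its $j$th Newton iterate is $p_j+(u_j(z),v_j(z))$.

We construct, for each $j$, a family of pieces of generation $j$ whose degrees sum to at most $(m+1)^j$ and such that every point of $T$ belongs to one of them. By (b), the length of $T$ is then at most $2((m+1)\kappa)^j$, which tends to zero.

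For $j=0$, take $U=D(R_0)$ with the map $z\mapsto(u_0,z)$. Now let a piece of generation $j$ and degree $\nu$ be given, and choose $p_{j+1}=p_j+Le_n\in Z$. Regard $b,w,\alpha,\beta$ as functions on $U$ by evaluating them at $x(z)\equiv p_j+(u_j(z),v_j(z))$. By (c), $x(z)\in\mathcal C_{p_j}$ whenever $|v_j(z)|>CK\epsilon_j$. In particular, $\beta\not\equiv0$. Define the meromorphic functions

$$\sigma\equiv-\frac\alpha\beta,\qquad u_{j+1}\equiv b+\sigma w,\qquad v_{j+1}\equiv v_j+\sigma-L=\frac\gamma\beta,$$

where $\gamma\equiv v_j\beta-\alpha-L\beta$. All three are holomorphic on

$$Y\equiv\{z\in U:|v_{j+1}(z)|<R_{j+1}\}.$$

The new pieces are those components $W$ of $Y$ that contain a point $z_*\in T$ belonging to the given piece and having $p_{j+1}$ as its next symbol. By (3.1) and (3.5), every such point belongs to a new piece. It remains to check (a)–(c) and to count degrees.

We first claim that

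$$|v_j|\le\max\{C|u_j|,\epsilon_j\}\quad\text{on }Y. \tag{3.7}$$

At a point violating this inequality, $x(z)$ lies in the cone and $|v_j|>\epsilon_j$. At a stay, (3.4) then gives $|v_{j+1}|\ge\epsilon_j/3\ge\epsilon_j^{3/2}=R_{j+1}$. At a jump, it gives $|v_{j+1}|\ge|L|-\delta>R_{j+1}$. In both cases the point is outside $Y$.

*Property (a) and the degree count.* By (3.7) and (c), $|v_j|\le CK\epsilon_j$ on $Y$, so $Y$ has compact closure in $U$. Hence $|v_{j+1}|=R_{j+1}$ on $\partial W$, and $v_{j+1}:W\to D(R_{j+1})$ is proper. The degrees of these maps sum to at most the number of zeros of $\gamma$ in $Y$.

Choose $\varrho\in(CK\epsilon_j,R_j)$ that is not the modulus of a critical value of $v_j$. The set $\{|v_j|\le\varrho\}$ is compact, is smoothly bounded, and contains $Y$. On its boundary, (3.3) and (3.4) give

$$|\gamma-v_j^2|<|v_j^2|\quad\text{if }L=0,$$

$$|\gamma+2Lv_j|\le\tfrac65|v_j|^2+\tfrac1{10}|Lv_j|<|2Lv_j|\quad\text{if }L\ne0.$$

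By Rouché's theorem, $\gamma$ has $2\nu$ zeros in this set at a stay and $\nu$ zeros at a jump. This proves (a). Summed over the $m$ choices of $p_{j+1}$, the degrees of the new pieces total at most $(m+1)\nu$.

*Property (b).* Apply Lemma 3.3 to $v_j$ with $r=CK\epsilon_j$. By (3.6),

$$\operatorname{diam}f(W)\le\kappa\operatorname{diam}f(U) \tag{3.8}$$

for every bounded holomorphic $f$ on $U$. Take $f(z)=z$.

*Property (c).* By (3.8), each coordinate of $u_j$ varies on $W$ by at most $2K\kappa\epsilon_j\le\epsilon_j$. Since $|u_j(z_*)|<\epsilon_j$, we have $|u_j|\le2\epsilon_j$ on $W$. Then (3.7) gives $|x(z)-p_j|\le2C\epsilon_j$ on $W$, a bound that no longer involves $K$.

At a stay, $|\sigma|\le2C\epsilon_j+R_{j+1}\le3C\epsilon_j$, and (3.2) gives

$$|u_{j+1}|\le4C^3\epsilon_j^2+6C^3\epsilon_j^2\le K\epsilon_{j+1}.$$

At a jump, $|\sigma|\le2\delta+|L|\le2\Delta$, and (3.2) gives

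$$|u_{j+1}|\le4C^3\epsilon_j^2+4C^2\Delta\epsilon_j\le K\epsilon_{j+1}.$$

This completes the induction. □

We can now prove the main result. Some care is still needed, because $N'$ may be singular everywhere, and then preimages of null sets need not be null.

THEOREM 3.5 (almost everywhere capture). *Let $F$ be entire. For almost every $x_0$ the following holds: if the Newton sequence from $x_0$ is descending and its limit points are double roots lying on one line, then it converges.*

*Proof.* Consider such a sequence that does not converge. Its set $Z$ of limit points is compact and consists of isolated roots, so it is finite, with at least two elements. By Lemma 2.1, the null space at each point of $Z$ is parallel to the line. Double roots are isolated, so only countably many sets $Z$ are possible. Fix one, and let $S\equiv S_\epsilon$ be the null set of Lemma 3.4. By Lemma 3.2, it suffices to show that $T_k\equiv\{x\in\mathbf R^n:N^k(x)\in S\}$ is null for each $k$.

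The complex domain of $N^k$ is $\Omega_k$, where $\Omega_0=\mathbf C^n$ and

$$\Omega_{k+1}=\{x\in\Omega_k:\det F'(N^k(x))\neq0\}.$$

We may assume that no $\Omega_k$ is empty. Each is then connected, since removing the zeros of a nonzero holomorphic function preserves connectedness. It follows that $(N^k)'$ attains its maximal rank $r_k$ on $\Omega_k$ at almost every real point of $\Omega_k$. The ranks $r_k$ are nonincreasing, so there are $j$ and $r$ with $r_k=r$ for all $k\ge j$. If $r=0$, every Newton sequence is eventually constant, so assume $r\ge1$.

Let $x_0\in T_k$ be a point at which $N^{k+j}$ has rank $r$. By the chain rule, $N^j$ has rank $r$ at $x_k=N^k(x_0)$, and by maximality it has rank $r$ nearby. The constant rank theorem gives arbitrarily small real neighborhoods $V$ of $x_k$ on which $N^j$ is a submersion onto an $r$-dimensional manifold $M$.

Choose $V$ so that all its points satisfy (3.5) at indices $0,\dots,j$, with the same symbols as $x_k$. Whether $x\in V$ lies in $S$ then depends only on $N^j(x)$. Thus $S\cap V$ is the preimage in $V$ of a Borel set $B\subset M$. Since $S$ is null, $B$ is null in $M$.

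Near $x_0$, the map $N^{k+j}$ is also a submersion into $M$, and $T_k$ is the preimage of $B$. Hence $T_k$ is null near $x_0$. Countably many such neighborhoods cover all of $T_k$ but a null set. □

COROLLARY 3.6. *Let $F$ be entire. For a descending Newton sequence, let $\mu$ be the sum of the multiplicities of its limit points. Every descending sequence with $\mu\le3$ converges. The starting points of nonconvergent descending sequences with $\mu=4$ form a null set.*

*Proof.* A nonconvergent descending sequence has at least two limit points, and by Theorem 1.1 none is a simple root. So $\mu\ge4$, with equality only for two double roots. Two points are collinear, and Theorem 3.5 applies. □

## 4. Counterexamples.

We say that a Newton sequence *cycles through* the distinct roots $p_1,\dots,p_m$, $m\ge2$, if it satisfies (1.3) and $x_{km+i-1}\to p_i$ as $k\to\infty$ for each $i$. Such a sequence is descending and does not converge. Indices $i$ are read modulo $m$.

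The following lemma turns a one-parameter family of cycling sequences into an open set of them.

LEMMA 4.1. *Let $F$ be polynomial, write $x=(\xi,y)\in\mathbf R\times\mathbf R^{n-1}$, and let $(0,c_1),\dots,(0,c_m)$, $m\ge2$, be distinct roots at which $\|\partial F/\partial\xi\|$ has a common value $\lambda>0$. Assume that, for all $\xi>0$,*

1. *$F'(\xi,c_i)$ is invertible and $N(\xi,c_i)=(\xi/2,c_{i+1})$ for each $i$;*
2. *the derivative with respect to $y$ of the $y$-component of $N^m$ vanishes at $(\xi,c_1)$.*

*Then Newton's method cycles through these roots from a nonempty open set of starting points.*

*Remark.* By assumption 1, $N'$ is block triangular along the lines $y=c_i$. The derivative in assumption 2 is therefore the product of the blocks $\partial y_+/\partial y$ of the $m$ steps, where $(\xi_+,y_+)\equiv N(\xi,y)$.

*Proof.* Clearing denominators gives a polynomial $Q$, nonzero at $(\xi,c_1)$ for $\xi>0$, such that $N,\dots,N^m$ are defined where $Q\ne0$ and equal polynomial maps divided by $Q$. For some integer $a\ge1$ and all small $\xi>0$, we have $|Q(\xi,c_1)|\ge\xi^a$. On $|y-c_1|\le\xi^{a+1}$ it follows that $|Q|\ge\xi^a/2$, and that the first and second derivatives of $N,\dots,N^m$ are $O(\xi^{-3a})$.

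Let $W\equiv\{0<\xi<\xi_0,\ |y-c_1|<\xi^{3a+2}\}$. On $W$, the mean value theorem gives

$$N^j(\xi,y)=(2^{-j}\xi,\ c_{1+j})+O(\xi^2),\qquad0\le j\le m.$$

By assumption 2 and Taylor's theorem, the $y$-component of $N^m(\xi,y)$ is $c_1+O(\xi^{3a+4})$. So $N^m(W)\subset W$ if $\xi_0$ is small. Also $\|F(N^j(\xi,y))\|=2^{-j}\lambda\xi+O(\xi^2)$, which gives (1.3) for small $\xi_0$. Finally, $\xi$ tends to zero geometrically under $N^m$, so the sequence cycles. □

**Example 1. Two roots in the plane.** Consider

$$F(\xi,y)=\big(\xi\,p(y),\ \xi^2q(y)+r(y)\big),\qquad p(y)\equiv y^2-y+2. \tag{4.1}$$

THEOREM 4.2. *In both cases below, the map (4.1) has bounded level sets, and its only real roots are $(0,0)$ and $(0,1)$.*

1. *If $q=1$ and $r=y^2(y-1)^2$, then both roots are double, and Newton's method cycles through them from every point $(\xi,0)$ with $\xi\ne0$.*
2. *If $q=10y^3-15y^2+17$ and $r=y^2(y-1)^3$, then the roots have multiplicities two and three, and Newton's method cycles through them from a nonempty open set.*

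*Proof.* Since $p>0$, the first equation forces $\xi=0$ and leaves $r(y)=0$. This gives the roots and their multiplicities. On a set where $F$ is bounded, $\xi=O(1/p(y))$, so $\xi^2q(y)$ is bounded. Then $r(y)$, and hence $y$, is bounded as well.

Set $\beta\equiv\xi^2(q'-2qp'/p)+r'$. Then $\det F'=p\beta$, and the Newton step is given by

$$y_+-y=\frac{\xi^2q-r}{\beta},\qquad\xi_+=-\xi\,\frac{p'}{p}\,(y_+-y). \tag{4.2}$$

In both cases $q'=r=r'=0$ at $y=0$ and $y=1$, while $p'/p$ equals $-\frac12$ at $0$ and $\frac12$ at $1$. Thus, for $\xi\neq0$,

$$N(\xi,0)=(\xi/2,1),\qquad N(\xi,1)=(\xi/2,0).$$

In case 1, $F=(2\xi,\xi^2)$ on both lines, so every step at least halves $\|F\|$.

In case 2, at $y=1$ we have $q=12$, $q''=30$, $r''=0$, and $(p'/p)'=\frac34$. The numerator in (4.2) is then $12\xi^2$, with zero $y$-derivative. The denominator satisfies $\beta=-12\xi^2$ and $\beta_y=(30-18)\xi^2=12\xi^2$. Hence $\partial y_+/\partial y=1-1=0$ on the line $y=1$, and Lemma 4.1 applies with $\lambda=2$. □

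Both bounds in Corollary 3.6 are therefore sharp.

**Example 2. Double roots at the vertices of a polygon.** Without collinearity, double roots suffice for failure on an open set. Moreover, the residual norms can look just as they do near a simple root.

THEOREM 4.3. *Let $P_1,\dots,P_m$, $m\ge3$, be distinct points of $\mathbf R^2$, no three cyclically consecutive ones collinear. There is a polynomial $F:\mathbf R^2\to\mathbf R^2$ with bounded level sets, finitely many roots, and a double root at each $P_i$, such that from a nonempty open set Newton's method cycles through $P_1,\dots,P_m$ and*

$$\lim_{k\to\infty}\frac{\|F(x_{k+1})\|}{\|F(x_k)\|^2}=1.$$

*Proof.* Introduce affine coordinates at $P_i$ by

$$x=P_i+\xi(P_{i-1}-P_i)+y(P_{i+1}-P_i).$$

By Hermite interpolation, there is a polynomial $F$ such that, in these coordinates at each $P_i$,

$$F=\big(\xi,\ y^2+\xi^2+\xi^2y-\tfrac13\xi^4\big)+O(|(\xi,y)|^{12}). \tag{4.3}$$

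Each $P_i$ is then a double root. Add $\prod_i(x^{(l)}-P_i^{(l)})^\nu$ to the $l$th component for $l=1,2$, where $\nu\ge12$ exceeds the degree of $F$. This preserves (4.3), and the leading forms of the two components now vanish together only at the origin of $\mathbf C^2$. Hence the level sets are bounded and the roots are finite in number.

Let $W_i\equiv\{0<\xi<\xi_0,\ |y|<\xi^5\}$ in the coordinates at $P_i$. On $W_i$,

$$F=\begin{pmatrix}\xi+O(\xi^{12})\\ \xi^2-\frac13\xi^4+O(\xi^7)\end{pmatrix},\qquad
F'=\begin{pmatrix}1+O(\xi^{11})&O(\xi^{11})\\ 2\xi-\frac43\xi^3+O(\xi^6)&\xi^2+O(\xi^5)\end{pmatrix}.$$

Cramer's rule gives

$$y_+-y=\frac{\xi^2-\xi^4+O(\xi^7)}{\xi^2+O(\xi^5)}=1-\xi^2+O(\xi^3),$$

and the first row of the Newton equation then gives $\xi_+=O(\xi^{11})$. Therefore

$$N(x)=P_{i+1}+\big(\xi^2+O(\xi^3)\big)(P_i-P_{i+1})+O(\xi^{11}).$$

The coordinates of this point at $P_{i+1}$ are $(\xi^2+O(\xi^3),\,O(\xi^{11}))$. So $N(W_i)\subset W_{i+1}$ for small $\xi_0$. Since $\|F\|=\xi+O(\xi^2)$ on each $W_i$, the conclusions hold for all $x_0\in W_1$ if $\xi_0$ is small enough. □

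**Example 3. A cubic system.** A cycle through two isolated roots is impossible for a cubic map. Indeed, by Lemma 2.1, the restriction of $F$ to the line joining them would have two double zeros, and so would vanish identically. Three roots are enough.

THEOREM 4.4. *There is a polynomial $F:\mathbf R^6\to\mathbf R^6$ of degree three with exactly three roots, through which Newton's method cycles from a nonempty open set.*

*Proof.* Let $P_1P_2P_3$ be a triangle in $\mathbf R^2$, put $s_i\equiv P_{i+1}-P_i$, and let $a_1,a_2,a_3$ be the barycentric coordinates of $y\in\mathbf R^2$. Choose pairwise independent unit vectors $h_1,h_2,h_3\in\mathbf R^2$. Define

$$g(y)\equiv\big(a_1a_2^2+a_2a_3^2+a_3a_1^2,\ \ a_1a_2a_3,\ \ a_1a_2^2\big),$$

$$q(y)\equiv\sum_{i=1}^3\Big[a_ih_i+a_ia_{i+1}\big(\tfrac12h_i-h_{i+1}\big)\Big],\qquad\ell(y)\equiv a_1+\tfrac32a_2+\tfrac94a_3.$$

Put $A_i\equiv q'(P_i)$. Restricting to the edges shows that

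$$g(P_i)=0,\quad g'(P_i)s_i=0,\quad q(P_i)=h_i,\quad A_is_i=-\tfrac12h_i,\quad A_{i+1}s_i=2h_{i+1}-\tfrac32h_i. \tag{4.4}$$

In particular, each $A_i$ is invertible. Set $B\equiv\frac32A_1-A_2$, and for $z\in\mathbf R^3$ set

$$\Lambda z\equiv B\big[z_2(P_3-P_1)+\tfrac12z_3(P_2-P_1)\big].$$

The system is

$$F(\xi,y,z)\equiv\Big(\xi^2,\ \ z-g(y),\ \ (z_1^2,z_2^2)+\xi\,[\,q(y)+\ell(y)\Lambda z\,]\Big).$$

It has degree three. At a root, $\xi=z_1=z_2=0$, so $g_1(y)=g_2(y)=0$, which forces $y$ to be a vertex. The roots are therefore the three points $(0,P_i,0)$, and $\|\partial F/\partial\xi\|=1$ at each.

We check the assumptions of Lemma 4.1, with $(y,z)$ in the role of $y$. For $\xi>0$, the Newton equations reduce to $\xi_+=\xi/2$ and

$$z_+=g(y)+g'(y)(y_+-y), \tag{4.5}$$

$$\tfrac12q(y)+q'(y)(y_+-y)+\ell(y)\Lambda z_++\big[\ell(y_+)-\tfrac32\ell(y)\big]\Lambda z+\xi^{-1}E=0. \tag{4.6}$$

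Here $E\equiv(2z_lz_{+,l}-z_l^2)_{l=1,2}$ is quadratic in $(z,z_+)$.

At $(y,z)=(P_i,0)$, (4.4) shows that $(y_+,z_+)=(P_{i+1},0)$ is a solution. The Jacobian of $F$ is invertible there if

$$\tilde A_i\equiv A_i+\ell(P_i)\Lambda g'(P_i)$$

is invertible. The gradients of $g_2$ and $g_3$ vanish at $P_1$ and $P_3$, so $\tilde A_1=A_1$ and $\tilde A_3=A_3$. At $P_2$ we have $g_2'=0$ and $g_3'=a_1'$, whence

$$\tilde A_2s_2=-\tfrac12h_2,\qquad\tilde A_2s_1=A_2s_1-\tfrac34Bs_1=\tfrac72h_2-\tfrac{33}{16}h_1.$$

These vectors are independent, and assumption 1 follows.

Now fix $\xi$, and denote first variations by dots. At $P_1$,

$$g_2''[s_1,\dot y]=\dot a_3,\qquad g_3''[s_1,\dot y]=2\dot a_2,$$

so (4.5) gives $\Lambda\dot z_+=B\dot y$. Since $q$ is quadratic, $q''[s_1,\cdot\,]=A_2-A_1$. Also $\ell(P_1)=1$ and $\ell(P_2)=\frac32\ell(P_1)$. The variation of (4.6) is therefore

$$A_1\dot y_+-B\dot y+\Lambda\dot z_+=0.$$

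Thus $\dot y_+=0$, whatever $(\dot y,\dot z)$ may be.

The next step starts at $P_2$ with $\dot y=0$. Since $\ell(P_3)=\frac32\ell(P_2)$, the variations of (4.5) and (4.6) are $\dot z_+=g'(P_2)\dot y_+$ and $\tilde A_2\dot y_+=0$. Every variation in $(y,z)$ is thus annihilated in two steps, which gives assumption 2. □

## 5. Postview.

We have asked when a descending Newton sequence must converge if no limit point is known to be a simple root. The answers are summarized below. The first two rows concern polynomial systems, and the others concern entire systems. All counterexamples are polynomial.

| Hypothesis | Starting points of nonconvergent descending sequences | Source |
|---|---|---|
| Degree at most two, one limit point an isolated root | None | Theorem 2.2 |
| Degree three, all roots isolated | Can contain an open set | Theorem 4.4 |
| Limit points of total multiplicity at most three | None | Theorem 1.1 |
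| Limit points of total multiplicity four | Null, but can be nonempty | Corollary 3.6, Theorem 4.2 |
| Limit points of total multiplicity five | Can contain an open set | Theorem 4.2 |
| Limit points double and collinear | Null, but can be nonempty | Theorems 3.5, 4.2 |
| Limit points double and not collinear | Can contain an open set | Theorem 4.3 |

In Theorem 4.3, the ratio of actual to predicted reduction in $\|F\|$ tends to one. Raising the acceptance threshold toward one therefore cannot restore capture.

Theorem 3.5 concerns full Newton steps. We have not determined whether it extends to a fixed backtracking rule that shortens infinitely many steps, nor the least dimension in which Theorem 4.4 holds.
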